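# A Short Proof of a Corrected Rate Theorem for Block Thresholding with an Estimated Jump Point

Claude

*Autonomous unpublished manuscript*

**Abstract**

Park and Kim (2004) estimate a regression function with one jump by cutting its domain at an estimated jump point and block thresholding each side. We give a short proof of their mean integrated squared error rate, in corrected form and with a matching lower bound. The proof uses neither the accuracy of the jump estimator nor a risk bound for the case without a jump. The cut may be any statistic with polynomially many values that does not concentrate near the endpoints. We assume that the errors are normal, that the Besov space embeds in the continuous functions, and that a few of the finest levels are omitted. Counterexamples show that the printed statement is false and that none of these three restrictions can simply be deleted. The last two are unnecessary when cell averages replace point values.

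*Keywords:* Besov space; Block thresholding; Boundary wavelets; Jump point; Rate of convergence.

## 1. Introduction

A wavelet estimator oscillates near a jump of the function being estimated. One remedy is to locate the jump, cut the domain there, and use boundary wavelets on the two pieces. The basis then depends on the data, and this dependence is the main obstacle in bounding the risk.

Suppose that we observe

$$Y_i=g(x_i)+\varepsilon_i,\qquad x_i=i/n,\quad 1\le i\le n, \tag{1}$$

where $g$ has a jump at $\tau\in(0,1)$ and the errors are independent with mean zero and known variance $\sigma^2$. Park and Kim (2004) cut $[0,1]$ at an estimate $\hat\tau$ and apply the BlockJS rule of Cai (1999) to each piece. Their main result, Theorem 3, states that the Mean Integrated Squared Error (MISE) has the same order as when there is no jump.

Their proof, the only one known to us, compares the expansions based on $\hat\tau$ and on $\tau$ term by term and then invokes Cai's theorem. It uses $E|\hat\tau-\tau|=O(1/n)$. The corresponding rate in probability is their Theorem 1, for which they refer to the argument of Raimondo (1998).

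The proof below never compares two bases. Wherever the cut is made, the jump affects only $O(\log n)$ blocks. The noise is controlled for all cuts at once by one exponential moment. Hence the distance from $\hat\tau$ to $\tau$ plays no role.

The ingredients have precedents. That jumps do little harm to wavelet rates is known from Hall and Patil (1995), Hall, Kerkyacharian and Picard (1998, 1999) and Cai (1999), and our Term (I) is the usual ideal risk calculation. Pathwise bounds for blockwise Stein rules appear in Cavalier and Tsybakov (2001) and Chesneau, Fadili and Starck (2010). Paying a logarithm for a data-driven basis goes back to Donoho and Johnstone (1994), and summing over subsets is the model selection device of Birgé and Massart (2001).

We do not prove Theorem 3 exactly as printed, because it is false. Finite variance is not enough, the roughest Besov classes cannot be recovered from point values, and the Riemann sums at the finest level can destroy consistency. We therefore assume normal errors, as Cai does, and make two further corrections. The threshold, block length, wavelet assumptions and rates are unchanged.

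Section 2 states the condition on $\hat\tau$ and verifies it for the estimator of Park and Kim. Section 3 contains the rate theorem, and Section 4 the counterexamples. The theorem is proved in Section 5.

## 2. Sharp change point detection

### 2.1. The class of functions

Let $s>0$, $1\le p,q\le\infty$ and $C>0$, and let $M>\max(s,1)$ be an integer. The Besov ball $B^s_{p,q}(C)$ consists of the functions $f$ on $[0,1]$ with

$$\|f\|_p+\Big(\int_0^1\{h^{-s}\omega_M(f,h)_p\}^q\,\frac{dh}{h}\Big)^{1/q}\le C,$$

where $\omega_M$ is the modulus of smoothness of order $M$, with the usual change for $q=\infty$. Fix $\tau\in(0,1)$. Let $\mathcal G$ be the class of functions equal to $g_0$ on $[0,\tau]$ and to $g_1$ on $(\tau,1]$, with $g_0,g_1\in B^s_{p,q}(C)$. The jump may be arbitrarily small. Park and Kim consider the range

$$p\ge2,\qquad\text{or}\qquad 1\le p<2\ \text{ and }\ sp\ge1. \tag{2}$$

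The part of this range in which the Besov space embeds in the continuous functions is

$$sp>1,\qquad\text{or}\qquad sp=q=1. \tag{3}$$

### 2.2. A condition on the estimated jump point

We require only the following of $\hat\tau$.

**(S)** There are constants $A$ and $\beta<1$ such that, for large $n$, $\hat\tau$ takes its values in a nonrandom set $\mathcal T_n\subset[n^{-\beta},1-n^{-\beta}]$ of at most $n^A$ points, and

$$P\{\min(\hat\tau,1-\hat\tau)\le x\}\le Ax\qquad\text{for all } x>0,\ g\in\mathcal G.$$

Every statistic with values on a grid of polynomial size in a fixed compact subinterval of $(0,1)$ satisfies (S). For such statistics the rest of this section is not needed.

The estimator of Park and Kim is not confined in this way. Its first step uses a width $b\asymp n^{-1/(1+2\eta)}$ and finds the integer $\hat k\in[0,1/b-3]$ that maximizes the absolute value of

$$\Delta_k=\sum_{i\text{ odd}}Y_i\Psi(x_i/b-k).$$

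Here $\Psi$ is a difference of shifted left and right boundary scaling functions. It has bounded variation, support in $[0,3]$ and integral zero. The second step returns one of $O(n)$ possible values, lying within $b+O(1/n)$ of $(\hat k+3/2)b$. They require $\eta$ to be smaller than a Hölder exponent of $g_0$ and $g_1$. Over the whole ball, this means

$$0<\eta<\min(s-1/p,\,1). \tag{4}$$

**Proposition 1** *If the errors are normal and (4) holds, the estimator of Park and Kim satisfies (S).*

*Proof.* Take $\alpha$ with $\eta<\alpha<\min(s-1/p,1)$, so that $g_0,g_1$ are uniformly Hölder of order $\alpha$. Consider the indices $k$ whose window $[kb,(k+3)b]$ misses $\tau$. Comparing sums with integrals gives

$$E\Delta_k=O(1+nb^{1+\alpha}),\qquad \operatorname{Var}\Delta_k=V+O(1),\qquad V=\tfrac12\sigma^2nb\textstyle\int\Psi^2.$$

Thus $Z_k=\Delta_k/\sqrt V$ is normal with mean $O(n^{-c})$ and variance $1+O(n^{-c})$, for some $c>0$. On $[0,2\log n]$, the density of $|Z_k|$ therefore lies between constant multiples of the half-normal density.

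For each such $k$ there are at least $c_1/b$ others whose windows are disjoint from its window and from each other. The event $\hat k=k$ requires $|Z_k|$ to be the largest of these independent variables. Taking the half-normal tail probability $u$ as the variable of integration,

$$P(\hat k=k)\le P(|Z_k|>\log n)+O(1)\int_0^1(1-c_2u)^{c_1/b}\,du=O(b),$$

where $0<c_2\le1$. For large $n$ we always have $\min(\hat\tau,1-\hat\tau)\ge b/4$. For $b/4\le x\le\frac12\min(\tau,1-\tau)$, the event $\min(\hat\tau,1-\hat\tau)\le x$ confines $\hat k$ to $O(x/b)$ indices of the above kind, so it has probability $O(x)$. For larger $x$ the bound is trivial. ∎

## 3. Function estimation

We use the orthonormal wavelets on $[0,1]$ of Cohen, Daubechies and Vial (1993), with $M$ vanishing moments and a Lipschitz scaling function $\phi$.

A cut $t$ divides $[0,1]$ into two pieces. On a piece $[a,a+\ell]$, take the scaling functions $\ell^{-1/2}\phi_{j,k}((x-a)/\ell)$ of one fixed coarse level, and the wavelets $\ell^{-1/2}\psi_{j,k}((x-a)/\ell)$ from that level on. Extend them by zero. The two families form an orthonormal basis of $L^2[0,1]$. For a member $e$ of level $j$, call $h=\ell2^{-j}$ its *scale*, and put

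$$\theta_e=\langle g,e\rangle,\qquad y_e=\frac1n\sum_{i=1}^nY_i\,e(x_i).$$

Let $\lambda=4.50524\ldots$ be the root greater than one of $\lambda-\log\lambda=3$, and let $\kappa\ge0$ be an integer. On a piece of length $\ell$, set

$$L=[\log n\ell],\qquad T^2=\frac{\lambda\sigma^2L}{n\ell},\qquad J=[\log_2n\ell]-1-\kappa.$$

Divide each wavelet level $j\le J$ into consecutive blocks $B$ of length $L$, the last possibly shorter. With $|\cdot|$ the Euclidean norm, define

$$\hat\theta_B=\big(1-T^2/|y_B|^2\big)_+\,y_B .$$

Put $\hat\theta_e=y_e$ for scaling functions and $\hat\theta_e=0$ for $j>J$. Finally, let $\hat g_t=\sum_e\hat\theta_ee$ and $\hat g=\hat g_{\hat\tau}$. For $\kappa=0$ this is exactly the estimator of Park and Kim, written in orthonormal coordinates. The rate in their theorem is

$$r_n=n^{-\frac{2s}{1+2s}}(\log n)^{\rho},\qquad \rho=\frac{(2/p-1)_+}{1+2s}.$$

**Theorem 2** *Suppose that the errors are normal, that (3) holds and that $\hat\tau$ satisfies (S). There is a constant $\kappa_0$, depending on $s,p,q,C,\sigma$ and the wavelet, such that for $\kappa_0\le\kappa\le\log_2\log n$ and large $n$,*

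$$\sup_{g\in\mathcal G}E\int_0^1(\hat g(x)-g(x))^2dx\asymp r_n .$$

The restriction on $\kappa$ and condition (3) both come from evaluating functions at points. They disappear if one integrates over the cells $(x_{i-1},x_i]$, where $x_0=0$, as in Antoniadis, Grégoire and McKeague (1994).

**Corollary 3** *Suppose that the errors are normal and that $\hat\tau$ satisfies (S). Take $\kappa=0$ and $y_e=\sum_iY_i\int_{x_{i-1}}^{x_i}e$. Then the conclusion of Theorem 2 holds under (3). If also $g(x_i)$ in (1) is replaced by the mean of $g$ over the $i$th cell, it holds throughout the range (2).*

**Remark 1** The choice $\kappa=[\log_2\log n]$ requires no knowledge of $s,p,q$ or $C$.

**Remark 2** Theorem 2 holds even for $\hat\tau\equiv1/2$. The benefit of a well placed cut, seen in the simulations of Park and Kim, is therefore not visible in the order of the maximal MISE.

## 4. Counterexamples

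Each example removes one restriction from Theorem 2. None is used in its proof. We write $\|\cdot\|$ for the $L^2$ norm.

**Example 1 (the finest level).** Let $\kappa=0$, let the errors be normal, and let $n$ run through powers of two. Choose an irrational $\tau\in(1/2,1)$ with $\int\psi(u)\exp(8\pi\mathrm i\tau u)\,du\ne0$. This is possible because the Fourier transform of $\psi$ is entire and nonzero. Take $g=D+1_{(\tau,1]}$ with $D$ constant, and any consistent $\hat\tau$.

For $t$ near $\tau$, the finest level on $[0,t]$ has $2^J=n/4$. The constant $D$ contributes $D(4tn)^{-1/2}S_t(k)$ to the $k$th interior empirical coefficient of this level, where

$$S_t(u)=\sum_{i\in\mathbb Z}\psi\big(i/(4t)-u\big).$$

The function $S_\tau$ has irrational period $1/(4\tau)$ and a nonzero first Fourier coefficient. So it does not vanish identically on any sequence $u+1,u+2,\ldots$. By continuity and compactness, there is an $R$ such that $\sum_{k=1}^RS_t(u+k)^2$ is bounded away from zero for all $u$ and all $t$ near $\tau$. The contribution of $D$ therefore has Euclidean norm at least $c_1D$.

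The remaining data contribute a vector of norm $O(1+(n^{-1}\sum\varepsilon_i^2)^{1/2})$, by (7) below. Shrinkage moves the coefficient vector by $O(\sigma)$, and the true coefficients have norm at most one. Hence, with probability tending to one,

$$\|\hat g-g\|\ge c_1D-c_2(1+\sigma),$$

where $c_1,c_2>0$ do not depend on $D$. For large $C$, the estimator is not even consistent on $\mathcal G$.

**Example 2 (finite variance).** Let the errors be Student variables with $\nu\in(2,2+4s)$ degrees of freedom. Let $g\in\mathcal G$ be a step function, let $0\le\kappa\le\log_2\log n$, and let $\hat\tau$ be arbitrary. With probability bounded away from zero, some $x_i\in[1/4,3/4]$ has $|\varepsilon_i|\ge n^{1/\nu}$. With probability tending to one, no two errors at index distance at most $\log^2n$ both exceed $n^{2/(3\nu)}$ in absolute value. Assume both events.

A piece containing $x_i$ has length at least $1/4$. Let $K$ be the projection kernel of the retained basis functions, and put $h=2^\kappa/n$. Then $K(x_i,\cdot)$ is $O(1/h)$, has support of length $O(h)$, and has integral at least one. Thus $K(x_i,x_i)=\|K(x_i,\cdot)\|^2\asymp1/h$. Shrinkage changes each coefficient by at most $T$, so

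$$\hat g(x_i)=\frac1n\sum_mK(x_i,x_m)Y_m+O(\sqrt{\log n}).$$

The term $m=i$ dominates, giving $|\hat g(x_i)|\ge cn^{1/\nu}/\log n$. On the other hand,

$$|\hat g(x_i)|=|\langle K(x_i,\cdot),\hat g\rangle|=O(\sqrt n\,\|\hat g-g\|+1).$$

So the MISE is at least of order $n^{2/\nu-1}/\log^2n$, which is of larger order than $r_n$.

**Example 3 (rough classes).** Suppose that (2) holds and (3) fails. Then $B^s_{p,q}(\mathbb R)$ does not embed in $L^\infty$ (Sickel and Triebel (1995)). Mollifying, translating and multiplying by a cutoff gives a smooth $f$, supported in $(-1/n,1/n)$, with $f(0)=1$ and arbitrarily small Besov and $L^2$ norms. For a small fixed $c>0$, the functions

$$c1_{(\tau,1]}+c\qquad\text{and}\qquad c1_{(\tau,1]}+c\sum_if(\cdot-x_i)$$

belong to $\mathcal G$, agree at every design point, and are at distance at least $c/2$. No estimator is uniformly consistent in model (1).

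## 5. Proof of Theorem 2

Throughout, $n$ is large, and the constants in $\lesssim$ do not depend on $n$, $\kappa$, $g\in\mathcal G$ or $t\in\mathcal T_n$. By (S), $L\asymp\log n$ on both pieces. Fix $\gamma$ with

$$\frac s{1+2s}<\gamma<\min(s,1/2),$$

so that $(\log n/n)^{2\gamma}=o(r_n)$. We use three standard facts.

**(a)** A basis function of scale $h$ is supported in an interval of length $O(h)$. Its supremum and total variation are $O(h^{-1/2})$, and its Lipschitz constant on its piece is $O(h^{-3/2})$. The supports within one level have bounded overlap.

**(b)** If $\omega_M(f,u)_p\lesssim u^s$ for all $u$, the wavelet coefficients of $f$ of scale $h$ on a piece have $\ell_p$ norm $O(h^{s+1/2-1/p})$. On $[0,1]$ this is the usual coefficient estimate (Cohen, Daubechies and Vial (1993); Cohen (2003), Chapter 3), and it is invariant under rescaling.

**(c)** Under (3), $B^s_{p,q}$ embeds in $B^\gamma_{1/\gamma,1}$, and this space embeds in the bounded functions of finite $1/\gamma$-variation (Peetre (1976); see also Bourdaud, Lanza de Cristoforis and Sickel (2006)). One jump adds a bounded amount to that variation. Hence $\|g\|_\infty\lesssim1$, and by Hölder's inequality any $O(1/h)$ intervals $U$ with bounded overlap satisfy

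$$h\sum_U\operatorname{osc}(g,U)^2\lesssim h^{2\gamma}.$$

Define $\mu>1$ by $\mu-1-\log\mu=4\gamma$. Since $4\gamma<2$, we have $\mu<\lambda$. Fix $\zeta>0$ so small that

$$(1+\zeta)\sqrt\mu+\zeta\le(1-\zeta)\sqrt\lambda .$$

Now fix $t\in\mathcal T_n$. Treat the scaling functions of each piece as one further block, which has at most $L$ members. For every block put

$$w_B=\big(|y_B-\theta_B|-(1-\zeta)T\big)_+ .$$

All blocks satisfy $|\hat\theta_B-y_B|\le T$, and wavelet blocks also satisfy

$$|\hat\theta_B|\le2(|y_B|-T)_+\le2(|\theta_B|-\zeta T)_++2w_B. \tag{5}$$

Therefore $|\hat\theta_B-\theta_B|\le2T+w_B$ for all blocks, and $|\hat\theta_B-\theta_B|\le3|\theta_B|+2w_B$ for wavelet blocks. By Parseval's identity,

$$\|\hat g_t-g\|^2\lesssim\sum_B\min(|\theta_B|^2,T^2)+\sum_Bw_B^2+\sum_{e\text{ omitted}}\theta_e^2=(I)+(II)+(III), \tag{6}$$

where the minimum is read as $T^2$ for the two scaling blocks.

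**Term (I).**

Since $\omega_M(f,h)_2\le\omega_M(f,h)_p$ for $p\ge2$, we may assume $p\le2$ here. Consider one level, of scale $h$, on a piece of length $\ell$. It has at most $\ell/(hL)+1$ blocks. Only $O(1)$ of them straddle $\tau$, and we bound those by $T^2$. In the others, every coefficient is a coefficient of $g_0$ or of $g_1$, and

$$\min(|\theta_B|^2,T^2)\le T^{2-p}\sum_{e\in B}|\theta_e|^p.$$

By (b), the level contributes at most a constant times

$$T^2+\min\Big\{\frac1{nh},\ T^{2-p}h^{p(s+1/2)-1}\Big\}.$$

The two entries of the minimum are equal at a scale $h_*$ with $1/h_*\asymp n^{1/(1+2s)}(L/\ell)^\rho$. As $p(s+1/2)>1$, the minimum decays geometrically on both sides of $h_*$. Summing over the $O(\log n)$ levels, the piece contributes at most a constant times

$$\frac{\log^2n}{n\ell}+\frac1{nh_*}\lesssim\frac{\log^2n}{n\ell}+r_n\ell^{-\rho}.$$

At $t=\hat\tau$, condition (S) gives $E\ell^{-1}\lesssim\log n$ and, since $\rho<1$, $E\ell^{-\rho}\lesssim1$. Thus $E(I)\lesssim r_n$.

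**Term (II).**

Let $\bar f$ be the step function equal to $f(x_i)$ on $(x_{i-1},x_i]$. A retained function $e$ has $nh\ge2^\kappa$. By (a),

$$\|\bar e-e\|_1\lesssim\frac1{n\sqrt h},\qquad\|\bar e-e\|^2\lesssim\frac1{nh}.$$

Bounded overlap gives $\|\bar f-f\|\lesssim(nh)^{-1/2}\|f\|$ for $f$ in the span of one level. Summing the geometric series over levels,

$$\|\bar f-f\|\lesssim2^{-\kappa/2}\|f\|\qquad\text{for all $f$ in the span of the retained functions.} \tag{7}$$

Choose $\kappa_0$ so large that, for $\kappa\ge\kappa_0$ and all such $f$ and $e$, we have $\|\bar f\|\le(1+\zeta)\|f\|$ and $|\langle g,\bar e-e\rangle|\le\zeta\sigma/\sqrt n$. Write

$$y_e-\theta_e=z_e+d_e+\langle g,\bar e-e\rangle,\qquad z_e=\frac1n\sum_i\varepsilon_ie(x_i),\quad d_e=\langle\bar g-g,\bar e\rangle .$$

For $f=\sum u_ee$ we have $\operatorname{Var}(\sum u_ez_e)=\sigma^2\|\bar f\|^2/n$ and $\sum u_ed_e=\langle\bar g-g,\bar f\rangle$. Together with (c), this gives

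$$\operatorname{Cov}(z)\le vI,\quad v=(1+\zeta)^2\sigma^2/n,\qquad |d|\le(1+\zeta)\|\bar g-g\|\lesssim n^{-\gamma}. \tag{8}$$

Since $T^2\ge\lambda\sigma^2L/n$, the choice of $\zeta$ yields $w_B\le|d_B|+(|z_B|-\sqrt{\mu vL})_+$. Hence

$$(II)\le2|d|^2+2vW_t,\qquad W_t=\sum_B\big(|z_B|^2/v-\mu L\big)_+ .$$

Put $\xi=(\mu-1)/(2\mu)$, so that $E\exp(\xi Z^2)=\sqrt\mu$ for a standard normal $Z$. For any set $\mathcal S$ of blocks, diagonalizing the covariance of $(z_B)_{B\in\mathcal S}$ gives

$$E\exp\Big\{\xi\sum_{B\in\mathcal S}\big(|z_B|^2/v-\mu L\big)\Big\}\le\prod_{B\in\mathcal S}\mu^{L/2}\exp(-\xi\mu L)=\prod_{B\in\mathcal S}\exp(-2\gamma L).$$

Now $W_t$ is the maximum over $\mathcal S$ of the sum on the left. Adding these inequalities over all $\mathcal S$, and noting that a piece has at most $n\ell$ blocks,

$$\log E\exp(\xi W_t)\le\sum_B\log\{1+\exp(-2\gamma L)\}\lesssim n^{1-2\gamma}.$$

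By Jensen's inequality,

$$\xi\,E\max_{t\in\mathcal T_n}W_t\le\log\sum_{t\in\mathcal T_n}E\exp(\xi W_t)\lesssim\log n+n^{1-2\gamma}.$$

Consequently,

$$E\max_{t\in\mathcal T_n}(II)\lesssim n^{-2\gamma}=o(r_n). \tag{9}$$

**Term (III).**

A wavelet has integral zero, so $|\theta_e|\lesssim h^{1/2}\operatorname{osc}(g,U_e)$, where $U_e$ is its supporting interval. By (c), a level of scale $h$ contributes $O(h^{2\gamma})$. Omitted levels have $h\le2\log n/n$, so $(III)\lesssim(\log n/n)^{2\gamma}=o(r_n)$.

Taking $t=\hat\tau$ in (6) proves the upper bound. This is the half of the theorem that the proof of Park and Kim addresses.

**Lower bound.**

We construct a function of squared norm of order $r_n$ that is shrunk away for every cut. Let $H=1/(nr_n)$. Put $m=1$ if $p\ge2$, and $m=[\log n]$ otherwise. For a nonzero smooth $\chi$ supported in $(0,1)$ and $0<\delta\le1$, define

$$F(x)=\delta\sqrt{mH/n}\sum_{0\le k<[1/(mH)]}\chi(x/H-km),\qquad f=F',\qquad g=f+\delta1_{(\tau,1]}.$$

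Each bump of $f$ has squared norm of order $\delta^2m/n$. Moreover,

$$\|f\|^2\asymp\delta^2r_n,\qquad\|F\|\lesssim H\|f\|,\qquad\|F\|_\infty^2\lesssim mH/n,\qquad\|f^{(k)}\|_p\lesssim\delta H^{s-k}\quad(k=0,M).$$

The last bound gives $\omega_M(f,h)_p\lesssim\delta H^s\min\{1,(h/H)^M\}$, so $g\in\mathcal G$ for small $\delta$.

Fix $t$ and $R\ge1$. Integration by parts on the piece and (a) give

$$|\langle f,e\rangle|\lesssim h^{-1}\|F\|_{L^2(U_e)}+h^{-1/2}\|F\|_\infty,$$

where the boundary term occurs for only $O(1)$ functions per level. Hence

$$\sum_{e:\,h>RH}\langle f,e\rangle^2\lesssim\|f\|^2/R^2+m/n.$$

Fix $R$, independently of $\delta$, so that this sum is at most $\|f\|^2/4$ for large $n$.

A block of scale $h\le RH$ is supported in an interval of length $O(RHL)$, which meets $O(RL/m+1)$ bumps. By Bessel's inequality, the coefficients of $f$ in that block have squared norm $O(\delta^2RL/n)$. Fix $\delta$ so that this is at most $\zeta^2T^2$.

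Among these blocks, discard the scaling blocks and the $O(\log n)$ blocks that straddle $\tau$. Together they carry $O(\log^2n/n)$ of $\|f\|^2$. The omitted levels carry $o(r_n)$, by Term (III) applied to $f$.

On the set $\mathcal S$ of remaining blocks, $f$ and $g$ have the same coefficients. Thus $\sum_{\mathcal S}|\theta_B|^2\ge\|f\|^2/2$, while (5) gives $|\hat\theta_B|\le2w_B$. Therefore

$$\|\hat g_t-g\|^2\ge\sum_{B\in\mathcal S}\big(\tfrac12|\theta_B|^2-|\hat\theta_B|^2\big)\ge\tfrac14\|f\|^2-4\,(II).$$

Put $t=\hat\tau$ and apply (9). ∎

**Proof of Corollary 3.**

Let $\bar g$ now be the step function with values $EY_i$. Then $y_e-\theta_e=z_e+d_e$, where $z_e=\sum_i\varepsilon_i\int_{x_{i-1}}^{x_i}e$ and $d_e=\langle\bar g-g,e\rangle$. The Cauchy–Schwarz and Bessel inequalities give (8) directly, with no condition on $\kappa$. The rest of the proof is unchanged.

For data given by cell means, it remains to replace the two uses of (c), in (8) and in Term (III). Under (2), the space $B^s_{p,q}$ embeds in the Sobolev space $W_2^\gamma$. Multiplication by the indicator of an interval is bounded on $W_2^\gamma$, because $\gamma<1/2$ (Strichartz (1967)). Hence $\omega_1(g,h)_2\lesssim h^\gamma$. This bounds Term (III), by (b) with $(s,p)$ replaced by $(\gamma,2)$. It also gives

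$$\|\bar g-g\|^2\le n\int_0^{1/n}\omega_1(g,u)_2^2\,du\lesssim n^{-2\gamma}.\qquad∎$$

## References

Antoniadis, A., Grégoire, G., McKeague, I. W., 1994. Wavelet methods for curve estimation. J. Amer. Statist. Assoc. 89, 1340–1353.

Birgé, L., Massart, P., 2001. Gaussian model selection. J. Eur. Math. Soc. 3, 203–268.

Bourdaud, G., Lanza de Cristoforis, M., Sickel, W., 2006. Superposition operators and functions of bounded p-variation. Rev. Mat. Iberoamericana 22, 455–487.

Cai, T. T., 1999. Adaptive wavelet estimation: a block thresholding and oracle inequality approach. Ann. Statist. 27, 898–924.

Cavalier, L., Tsybakov, A. B., 2001. Penalized blockwise Stein's method, monotone oracles and sharp adaptive estimation. Math. Methods Statist. 10, 247–282.

Chesneau, C., Fadili, J., Starck, J.-L., 2010. Stein block thresholding for image denoising. Appl. Comput. Harmon. Anal. 28, 67–88.

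Cohen, A., 2003. Numerical Analysis of Wavelet Methods. North-Holland.

Cohen, A., Daubechies, I., Vial, P., 1993. Wavelets on the interval and fast wavelet transforms. Appl. Comput. Harmon. Anal. 1, 54–81.

Donoho, D. L., Johnstone, I. M., 1994. Ideal denoising in an orthonormal basis chosen from a library of bases. C. R. Acad. Sci. Paris Sér. I 319, 1317–1322.

Hall, P., Kerkyacharian, G., Picard, D., 1998. Block threshold rules for curve estimation using kernel and wavelet methods. Ann. Statist. 26, 922–942.

Hall, P., Kerkyacharian, G., Picard, D., 1999. On the minimax optimality of block thresholded wavelet estimators. Statist. Sinica 9, 33–49.

Hall, P., Patil, P., 1995. Formulae for mean integrated squared error of nonlinear wavelet-based density estimators. Ann. Statist. 23, 905–928.

Park, C.-W., Kim, W.-C., 2004. Estimation of a regression function with a sharp change point using boundary wavelets. Statist. Probab. Lett. 66, 435–448.

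Peetre, J., 1976. New Thoughts on Besov Spaces. Duke University Mathematics Series.

Raimondo, M., 1998. Minimax estimation of sharp change points. Ann. Statist. 26, 1379–1397.

Sickel, W., Triebel, H., 1995. Hölder inequalities and sharp embeddings in function spaces of $B^s_{pq}$ and $F^s_{pq}$ type. Z. Anal. Anwendungen 14, 105–140.

Strichartz, R. S., 1967. Multipliers on fractional Sobolev spaces. J. Math. Mech. 16, 1031–1060.
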